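# The best mean-dominant norm for non-parametric multiple change-point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-Parametric Isolate-Detect (NPID) aggregates a CUSUM of empirical distribution functions through a mean-dominant norm and compares the result with a threshold $C\sqrt{\log T}$. We ask whether one norm is better than all the others. We prove Pinsker and Dvoretzky–Kiefer–Wolfowitz type inequalities with the optimal exponent for every mean-dominant norm, and deduce the critical value of $C$. If the norm is evaluated on the whole sample, as in NPID, this value is $1/\sqrt2$ for every norm. If it is evaluated on the current window, the value depends on the norm, and a uniformly best norm exists. To first order it never needs more data than another norm, and can need as little as a third of what the Kolmogorov–Smirnov norm needs. The optimal localisation rate holds at every threshold constant above the critical one.

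**Keywords:** Non-parametric statistics; segmentation; mean-dominant norm; rearrangement; Pinsker inequality.

## 1 Introduction

This paper concerns the choice of norm in offline detection of distributional changes. We observe independent real variables

$$X_t\sim F_k,\qquad r_{k-1}<t\le r_k,\qquad k=1,\dots,N+1, \tag{1}$$

with $r_0=0$, $r_{N+1}=T$ and $F_k\ne F_{k+1}$. The number $N$, the locations $r_k$ and the distributions $F_k$ are unknown and may depend on $T$. The $F_k$ are continuous; ties are treated in Section 3.3.

Carlstein [8] located a single change by applying a mean-dominant norm to the difference of two empirical distribution functions. Examples are the mean absolute value $L_1$, the root mean square $L_2$ and the maximum $L_\infty$. Dümbgen [12] obtained the optimal rate for such estimators. For multiple changes, Zou et al. [23] use an integrated likelihood, and Padilla et al. [21] combine $L_\infty$ with wild binary segmentation.

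The NPID method of Anastasiou and Fryzlewicz [2] places an arbitrary mean-dominant norm inside the isolation scheme of [1]. Its theory bounds the noise in every norm by the noise in $L_\infty$, and so does not say which norm to prefer. Its default threshold constants, $0.6$ for $L_2$ and $0.9$ for $L_\infty$, come from simulation.

A smaller norm reduces both signal and noise, so norms can be compared only once their exact noise levels are known. We determine these levels and answer the question in three steps.

1. Each norm $L$ has an explicit constant $\sigma_L^2\in[1/12,1/4]$ that controls its noise at all sample sizes. Without change-points, the critical threshold constant is $\sqrt2\,\sigma_L$.
2. With change-points, NPID loses this advantage, because observations outside the current window enter the norm. Evaluating the norm within the window restores it.
3. The resulting family of methods has a uniformly best member, whose norm is none of the $L_p$.

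Section 2 gives the methods and theorems, Section 3 covers practical matters, Section 4 gives examples, and Section 5 discusses the scope of the results. The proofs are outlined in Appendix A and given in full in Appendix B.

## 2 Methodology and Theory

### 2.1 Methodology

**The contrast function.** We identify distributions with their distribution functions. Let $\hat F_{s,e}$ be the empirical distribution of $X_s,\dots,X_e$. For $s\le b<e$, put

$$\tilde B_{s,e}^b=\sqrt{\frac{(b-s+1)(e-b)}{e-s+1}}\,\big(\hat F_{s,b}-\hat F_{b+1,e}\big).$$

**Mean-dominant norms.** Let $\mathcal W$ be the set of bounded non-increasing functions $w:(0,1)\to[0,\infty)$, and put $H_w(u)=\int_0^uw$. For a bounded function $f$ and a distribution $\mu$, let $f^*_\mu$ be the non-increasing rearrangement of $|f|$ under $\mu$. We write a mean-dominant norm as

$$L(f;\mu)=\sup_{w\in\mathcal W_L}\int_0^1 f_\mu^*\,w=\sup_{w\in\mathcal W_L}\int_0^\infty H_w\big(\mu\{|f|>y\}\big)\,dy, \tag{2}$$

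where $\mathcal W_L\subset\mathcal W$ contains the constant $1$ and all its members have $H_w(1)\le1$.

Taking $\mu$ uniform on $n$ points gives a norm on $\mathbb R^n$. By duality, every symmetric, monotone norm on $\mathbb R^n$ with value $1$ at $(1,\dots,1)$ arises in this way. We use the same $\mathcal W_L$ for all $n$. For $L_p$ it is $\{w\in\mathcal W:\|w\|_q\le1\}$, where $1/p+1/q=1$. Define

$$\sigma_w^2=\frac14\int_0^1H_w^2,\qquad \sigma_L=\sup_{w\in\mathcal W_L}\sigma_w. \tag{3}$$

Then $1/12\le\sigma_L^2\le1/4$. For $L_1$, $L_2$ and $L_\infty$, the values of $\sigma_L^2$ are $1/12$, $1/\pi^2$ (by Wirtinger's inequality) and $1/4$.

**The algorithm.** We consider two ways of aggregating the contrast:

$$\text{pooled: } v_b=L(\tilde B_{s,e}^b;\hat F_{1,T}),\qquad\qquad \text{local: } v_b=L(\tilde B_{s,e}^b;\hat F_{s,e}).$$

The pooled version is that of [2]. The two coincide for $L_\infty$. A window $[s,e]$ is *significant* if $\max_bv_b>\zeta_T=C\sqrt{\log T}$.

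Fix an integer $\lambda\ge1$ and start from $[s,e]=[1,T]$. The algorithm alternates between two lists of windows, each in order of increasing length and ending with $[s,e]$ itself:

- right-expanding windows $[s,c]$, with $c\equiv1 \pmod\lambda$;
- left-expanding windows $[c,e]$, with $c\equiv T\pmod\lambda$.

At the first significant window it records a maximiser of $v_b$. It then restarts on $[c,e]$ after a right-expanding window, and on $[s,c]$ after a left-expanding one. It stops when no window is significant. The sorted estimates are $\hat r_1,\dots,\hat r_{\hat N}$.

### 2.2 Theoretical behaviour for a general norm

We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Theorem 1.** *There is an absolute constant $A$ such that the following hold for every mean-dominant norm $L$ and every continuous $F$.*

*(a) For every distribution $G$,*

$$L(G-F;F)^2\le2\sigma_L^2\,\mathrm{KL}(G\|F).$$

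*(b) Let the $X_t$ be i.i.d. with law $F$, let $\sum_{t\le n} a_t^2\le1$, and put $Z=L\big(\sum_ta_t(\mathbf 1\{X_t\le\cdot\}-F);F\big)$. For all $\theta,x>0$,*

$$\mathbb E\exp(\theta Z)\le\exp(A\theta+\theta^2\sigma_L^2/2),\qquad \mathbb P(Z>A+x)\le\exp\{-x^2/(2\sigma_L^2)\}.$$

*(c) If $X_s,\dots,X_e$ are i.i.d. with law $F$, then for $s\le b<e$ and $x>A+1$,*

$$\mathbb P\big(L(\tilde B_{s,e}^b;\hat F_{s,e})>x\big)\le x\exp\{-(x-A-1)^2/(2\sigma_L^2)\}.$$

*In (a) and (b), $\sigma_L$ cannot be reduced, whatever the value of $A$. If $L\le L_2$, one may take $A=1/2$.*

The next result identifies the critical threshold constants. Suprema are over all models (1) of length $T$.

**Theorem 2.** *Let $L$ be any mean-dominant norm.*

*(a) If $C>\sqrt2\,\sigma_L$, the local version satisfies $\sup\mathbb P(\hat N>N)\to0$. The pooled version satisfies $\mathbb P(\hat N>0)\to0$ when $N=0$.*

*(b) If $C<\sqrt2\,\sigma_L$ and $N=0$, both versions satisfy $\mathbb P(\hat N>0)\to1$.*

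*(c) If $C>1/\sqrt2$, the pooled version satisfies $\sup\mathbb P(\hat N>N)\to0$. Conversely, let $0<\alpha<1/2$ and $C<(1-\alpha)/\sqrt2$. Take $N=1$ and $r_1=\lfloor\alpha T\rfloor$, with $F_1$ uniform on $[0,1]\cup[2,3]$ and $F_2$ uniform on $[1,2]$. Then the pooled version satisfies $\mathbb P(\hat N>1)\to1$.*

With pooled evaluation, therefore, every norm needs the threshold of $L_\infty$, although its statistic is no larger. In particular, $\sqrt2/\pi<0.6<1/\sqrt2$. The default constant for $L_2$ is thus asymptotically safe without change-points, but overestimates $N$ in the example of (c) with $\alpha=0.15$. This does not contradict Theorem 1 of [2], whose proof takes $C>4$.

Pooling also costs resolution. Let $F_k$ be uniform on $[k-1,k]$, and let all segments have length $\delta$. In a window with at most one change-point, the contrast is at most $\sqrt{\delta/2}$ in absolute value and is non-zero at no more than $2\delta$ observations. The pooled $L_2$ statistic is then at most $\delta/\sqrt T$. Hence $\hat N\le N/2$ whenever $\delta\le C\sqrt{T\log T}$.

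From now on we use the local version. Put

$$\kappa_L(F,G)=L(F-G;F),\qquad \kappa_j=\kappa_L(F_j,F_{j+1}),\qquad \delta_j=r_j-r_{j-1}.$$

By Lemma 4, $\kappa_L$ is symmetric and vanishes only if $F=G$. For consistency we assume the following.

**(B1)** $N\ge1$ and, for a fixed $\varepsilon>0$,

$$\underline m_T:=\min_{j\le N}\kappa_j\sqrt{\min(\delta_j,\delta_{j+1})}\ \ge\ (2+\varepsilon)\zeta_T+16\sqrt{\log N}.$$

**Theorem 3.** *Let $C>\sqrt2\,\sigma_L$ and assume (B1). There is a constant $K$, depending only on $L$ and $C$, such that for every $x>0$,*

$$\mathbb P\Big(\hat N=N,\ \max_{j\le N}\kappa_j^2|\hat r_j-r_j|\le K(\log N+x)\Big)\ge1-6\exp(-x)-o(1).$$

In the example above $\kappa_j\ge1/2$, so segments of length a large multiple of $\log T$ now suffice for every norm.

### 2.3 The best norm

Define the efficiency of a norm at a given change by

$$\mathrm{eff}_L(F,G)=\kappa_L(F,G)^2/\sigma_L^2.$$

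Let $L_\star$ be the norm (2) with weight set

$$\mathcal W_\star=\Big\{w\in\mathcal W:\int_0^1H_w^2\le\tfrac13\Big\}.$$

This set contains $1$. Concavity gives $H_w(u)\ge uH_w(1)$, so its members have $H_w(1)\le1$. Thus $L_\star$ is mean-dominant, with $\sigma_\star^2=1/12$ and critical threshold constant $1/\sqrt6$.

**Theorem 4.** *Let $L$ be any mean-dominant norm, used with $C>\sqrt2\,\sigma_L$.*

*(a) We have $L/\sigma_L\le L_\star/\sigma_\star$, and $L_\star$ is the only mean-dominant norm that dominates all others in this sense. For continuous $F$ and $G$,*

$$\mathrm{eff}_L\le\mathrm{eff}_{L_\star}\le\min\{3\,\mathrm{eff}_{L_\infty},\ 2\,\mathrm{KL}(F\|G),\ 2\,\mathrm{KL}(G\|F)\}.$$

*(b) Let $N=1$ and $\mathcal E=\kappa_1\sqrt{r_1(T-r_1)/T}$. If $\liminf\mathcal E/\zeta_T>1$, then $\mathbb P(\hat N=1)\to1$. If $\limsup\mathcal E/\zeta_T<1$, then $\mathbb P(\hat N=0)\to1$.*

*(c) Let $\hat N_\star$ be computed from the same data with $L_\star$ and a constant $C_\star$ such that $\sqrt2<C_\star/\sigma_\star<C/\sigma_L$. Along every sequence of models with $\log(N+1)=o(\log T)$,*

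$$\mathbb P(\hat N=N,\ \hat N_\star\ne N)\to0.$$

By (b), as $C$ decreases to its critical value, the detection boundary becomes $r_1(T-r_1)/T=2\log T/\mathrm{eff}_L$. Ratios of efficiencies are therefore ratios of required segment lengths. Part (c) makes no assumption on spacings or jump sizes: asymptotically, $L_\star$ succeeds whenever $L$ does.

**Comparison with earlier work.** For the three norms used in [2], Theorem 1(a) is classical. For $L_\infty$ it follows from Pinsker's inequality. For $L_1$ and $L_2$ it is a transport inequality for the uniform law, obtainable through [6] and [20]. The constants $\sigma_L$ of familiar statistics also appear in local Bahadur theory [19], which concerns small deviations. The point here is that this local constant is valid globally, for every mean-dominant norm. This is needed because a scan includes windows of length of order $\log T$. Taking the envelope of a family of normalised statistics, as $L_\star$ does, follows the principle of Berk and Jones [4].

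Padilla et al. [21] work with $L_\infty$ and unspecified constants, and obtain errors of order $\kappa_j^{-2}\log T$. Theorem 3 replaces $\log T$ by $\log(N+1)$. This factor is unavoidable already for Gaussian mean shifts [22]. The proof in [2] needs $\underline m_T>8\sqrt{6\log T}$. For $L_\infty$ and $\log N=o(\log T)$, Theorem 3 reduces the constant from $8\sqrt6\approx19.6$ to any number above $\sqrt2$.

Sharp detection constants are known for Gaussian means [14], and local ranks are used for finite-sample error control in [9, 14]. We know of no earlier determination of the critical threshold for a general mean-dominant norm, or of a best such norm.

## 3 Computational complexity and practicalities

### 3.1 Computational cost

In a window of length $n$, local evaluation uses $n$ contrast values per split instead of $T$. Sort their absolute values as $y_1\ge\dots\ge y_n$ and put $y_{n+1}=0$. Then $L_\star$ is the maximum of $\sum_k(y_k-y_{k+1})H_k$ over concave sequences $0=H_0\le\dots\le H_n$ with

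$$\frac1n\sum_{k=1}^n(H_{k-1}^2+H_{k-1}H_k+H_k^2)\le1.$$

Indeed, interpolating $H_w$ linearly between the points $k/n$ preserves the objective and does not increase $\int H_w^2$. This is a convex programme in $n$ variables.

### 3.2 Parameter choice

The critical constants are first-order limits, so in a finite sample the threshold should be simulated. Take the $(1-\alpha)$-quantile of the largest local statistic over all triples $(s,b,e)$ in an i.i.d. uniform sample of size $T$. This gives $\mathbb P(\hat N>N)\le\alpha$ in every model (1), because applying $F_k$ to the $k$th segment leaves the local statistics within that segment unchanged.

### 3.3 Variants

*A closed-form norm.* The following needs only one sort:

$$L_\circ(y)=\max_{k\le n}\frac{y_1+\dots+y_k}{k\sqrt{3-2k/n}}.$$

**Proposition 1.** *$L_\circ$ is mean-dominant, with $\sigma_{L_\circ}^2=1/12$. At every change it is at least as efficient as both $L_1$ and $L_\infty$, and $\mathrm{eff}_{L_\circ}\ge\frac{2+\sqrt3}{4}\,\mathrm{eff}_{L_\star}\ge0.933\,\mathrm{eff}_{L_\star}$.*

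*Ties.* Breaking ties at random is equivalent to spreading each atom uniformly over its own inserted interval. The results then apply to the resulting continuous distributions.

## 4 Examples

Let $G=F(\cdot-\theta)$, and let $I$ be the Fisher information for location. For the families below, $\kappa_L/|\theta|\to L(F';F)$ and $2\,\mathrm{KL}\sim I\theta^2$ as $\theta\to0$. The table gives the limit of $\mathrm{eff}_L/(I\theta^2)$. The first three columns follow by integration (compare [19]), and the last follows from Theorem 4(a).

| Family | $L_1$ | $L_2$ | $L_\infty$ | $L_\star$ |
|---|---|---|---|---|
| Logistic | $1$ | $\pi^2/10\approx0.99$ | $0.75$ | $1$ |
| Hyperbolic secant | $96/\pi^4\approx0.99$ | $1$ | $8/\pi^2\approx0.81$ | $1$ |
| Laplace | $0.75$ | $\pi^2/12\approx0.82$ | $1$ | $1$ |
| Normal | $3/\pi\approx0.95$ | $\pi/\sqrt{12}\approx0.91$ | $2/\pi\approx0.64$ | $\ge3/\pi$ |

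For small Gaussian shifts, $L_\infty$ needs segments at least 50% longer than $L_\star$ does. For a shift $\theta\in(0,1)$ of the uniform law on $[0,1]$, we have $\kappa_{L_\infty}=\theta$ and $\kappa_{L_1}=\theta-\theta^2/2$. The factor $3$ in Theorem 4(a) is therefore approached as $\theta\to0$.

## 5 Discussion

With local evaluation, no knowledge of the type of change is needed to choose the norm. The optimality proved here is first-order, and is relative to mean-dominant norms with thresholds $C\sqrt{\log T}$. It is not a minimax statement over all procedures. We have not studied finite-sample performance, and our general value of $A$ is too large for numerical use. We do not know whether Theorem 4(c) holds when $N$ grows as a power of $T$.

## Appendix A. Outline of the proofs

A difference of distribution functions crosses each of its non-zero levels at least twice, and its upward and downward crossings cancel. These two facts give Theorem 1(a). The entropy chain rule extends the inequality to sums, and Daniels' identity transfers it to ranks.

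In a window with one change-point, the contrast at any split is a combination of the contrast at the change-point and a contrast that contains no change. This identity gives both the detection boundary and the localisation rate.

## Appendix B. Proofs

Write $U$ for the uniform law on $[0,1]$ and $z_T=\sigma_L\sqrt{2\log T}$. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the models considered.

We use three properties of (2).

**(N1)** $L(\cdot;\mu)$ is a seminorm lying between $\int|f|\,d\mu$ and $\|f\|_\infty$. It depends only on the law of $f$ under $\mu$, so $L(f;\mu)=L(f\circ\mu^{-1};U)$.

**(N2)** If $\gamma\ge1$ and $\mu\{|f|>y\}\le\gamma\mu'\{|f|>y\}$ for all $y\ge0$, then $L(f;\mu)\le\gamma L(f;\mu')$. This follows from the concavity of $H_w$.

**(N3)** For $w\in\mathcal W_L$, put $g(u)=w(|2u-1|)$ and $\psi(x)=\int_x^{1/2}g$. Under $U$, the bounded function $\psi$ has mean zero and variance $\sigma_w^2$. The Hardy–Littlewood inequality and the symmetry of $g$ give

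$$L(f;U)\ge\int_0^1fg,\qquad\int_0^1(\mathbf 1\{x\le u\}-u)g(u)\,du=\psi(x).$$

We also use four published results.

**(F1)** The empirical distribution of $k$ i.i.d. observations satisfies $\mathbb P(\sqrt k\|\hat F_k-F\|_\infty>x)\le2\exp(-2x^2)$ [18]. Hence $\mathbb E\exp(k\|\hat F_k-F\|_\infty^2)\le3$. Since $\hat F_k$ is a reverse martingale, Doob's inequality gives

$$\mathbb P\Big(\sup_{k\ge d}\|\hat F_k-F\|_\infty\ge x\Big)\le3\exp(-dx^2). \tag{4}$$

**(F2)** Uniform order statistics satisfy $\mathbb P(U_{(i)}\ge ci/n\text{ for all }i\le n)=1-c$ for $0<c<1$ [10].

**(F3)** Let $Y$ count the marked items in $m$ draws without replacement, when a fraction $p\le\epsilon<1/2$ is marked. Then $\mathbb P(|Y-mp|>x\sqrt m)\le2\exp\{-x^2\log(1/\epsilon-1)\}$. This combines [13, Theorem 4] with the Kearns–Saul inequality [3, 15].

**(F4)** Let $S_m$ be a sum of $m$ i.i.d. bounded centred variables of variance $\sigma^2$. If $x\to\infty$ and $x=o(\sqrt m)$, then $\log\mathbb P(S_m>x\sqrt m)\sim-x^2/(2\sigma^2)$ [11, Theorem 3.7.1].

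### B.1 Proof of Theorem 1

**Lemma 1.** *Suppose that, given the past, $X_t$ has distribution function $Q_t$ with a density on $[0,1]$ bounded by $\beta$. If $\sum a_t^2\le1$, then $M=\sum_ta_t(\mathbf 1\{X_t\le\cdot\}-Q_t)$ satisfies $\mathbb E\|M\|_\infty\le7\sqrt\beta$.*

*Proof.* Let $I,J$ be disjoint intervals of length $l$. Let $p,p'\le\beta l$ be their conditional probabilities at time $t$, and put $\phi=\mathbf 1_I(X_t)-p$ and $\phi'=\mathbf 1_J(X_t)-p'$. The conditional means of $\phi\phi'$, $\phi\phi'^2$, $\phi^2\phi'$ and $\phi^2\phi'^2$ are $pp'$ times $-1$, $2p'-1$, $2p-1$ and $p+p'-3pp'$, respectively. Each is at most $(\beta l)^2$ in absolute value.

Let $S,S'$ be the increments over $I,J$ of the sum up to time $t-1$. Both have second moment at most $\min(\beta l,1/4)$. Expanding the product,

$$\begin{aligned}&\mathbb E(S+a_t\phi)^2(S'+a_t\phi')^2-\mathbb ES^2S'^2\\&\quad\le a_t^2\big\{\beta l\,\mathbb E(S^2+S'^2)+(\beta l)^2\,\mathbb E(4|SS'|+2|S|+2|S'|+1)\big\}\le6a_t^2(\beta l)^2.\end{aligned}$$

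So the increments of $M$ satisfy $\mathbb EM(I)^2M(J)^2\le6\beta^2l^2$.

We now chain as in [5, Section 10]. At the midpoint of a dyadic interval with halves $I,J$, the value of $|M|$ exceeds its larger endpoint value by at most $\min(|M(I)|,|M(J)|)$. Since $M(0)=M(1)=0$ and $M$ is right-continuous,

$$\mathbb E\|M\|_\infty\le\sum_{k\ge1}\big(2^{k-1}\cdot6\beta^24^{-k}\big)^{1/4}\le7\sqrt\beta.\qquad\square$$

**Lemma 2.** *Let $X_1,\dots,X_n$ be i.i.d. with continuous law $F$. Let $f_1,\dots,f_J$ have the form $\sum_ta_t\mathbf 1\{X_t\le\cdot\}$, with deterministic weights. For $0<c<1$ and $x>0$,*

$$\mathbb P\big(\max_kL(f_k;\hat F_{1,n})>x\big)\le(1-c)^{-1}\,\mathbb P\big(\max_kL(f_k;F)>cx\big).$$

*Proof.* Put $X_{(n+1)}=\infty$. The value of $f_k$ on $[X_{(i)},X_{(i+1)})$ depends only on the ranks, and so does the event on the left. Condition on ranks for which this event occurs, and select a $k$ that witnesses it.

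Order these $n$ intervals by decreasing $|f_k|$. Uniform spacings are exchangeable and independent of the ranks. Hence the cumulative $F$-masses of the ordered intervals are distributed as uniform order statistics. By (F2), with conditional probability at least $1-c$, we have $F\{|f_k|>y\}\ge c\hat F_{1,n}\{|f_k|>y\}$ for all $y\ge0$. Apply (N2). $\square$

**Proof of Theorem 1.** By the probability integral transform we may take $F=U$.

**Step 1: part (a).** We may assume that $G$ has a density $q$ on $[0,1]$. Put $f(u)=G(u)-u$, so that $f(0)=f(1)=0$ and $f'=q-1$. Fix $w\in\mathcal W_L$ and define

$$\ell(y)=U\{|f|>y\},\qquad\chi(u)=H_w\big(\ell(|f(u)|)\big).$$

For bounded Borel $\phi$ we have $\int_0^u\phi(f)f'=\int_0^{f(u)}\phi$. Therefore $u\mapsto\int_0^u\chi f'$ vanishes at $0$ and $1$. At a maximiser of $|f|$, its absolute value is $\int_0^\infty H_w(\ell(y))\,dy=\int f_U^*w$. Applying the same substitution formula to $\chi^2$, we obtain

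$$2\int f_U^*w\le\int\chi|f'|,\qquad\int\chi^2f'=0. \tag{5}$$

Also $\ell(f_U^*(u))\le u$, so $\int\chi^2\le\int H_w^2=4\sigma_w^2$.

We use the elementary inequality $3(q-1)^2\le(2q+4)(q\log q-q+1)$ and Cauchy–Schwarz, as in the proofs of Pinsker's inequality in [16] and of its weighted form in [7]. By the second part of (5),

$$\Big(\int\chi|f'|\Big)^2\le\mathrm{KL}(G\|U)\int\chi^2\big(2+\tfrac23f'\big)\le8\sigma_w^2\,\mathrm{KL}(G\|U).$$

Combine this with the first part of (5) and take the supremum over $w$.

**Step 2: part (b).** We adapt Marton's entropy argument [17]. Let $\mathcal S=\{t:\theta|a_t|\le24\}$, and define $Z'$ as $Z$ with the sum restricted to $\mathcal S$. Since $\sigma_L^2\ge1/12$,

$$\theta Z\le\theta Z'+\sum_{t\notin\mathcal S}\theta|a_t|\le\theta Z'+\sum_{t\notin\mathcal S}\theta^2a_t^2\sigma_L^2/2. \tag{6}$$

Let $P$ be the law of $(X_t)_{t\in\mathcal S}$, and define $Q$ by $dQ/dP\propto\exp(\theta Z')$. Let $Q_t$ be the conditional law of $X_t$ given the past under $Q$, and put $K_t=\mathrm{KL}(Q_t\|U)$. Changing $X_t$ changes $Z'$ by at most $|a_t|$, so $Q_t$ has density at most $\exp(24)$.

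With $M$ as in Lemma 1, summed over $\mathcal S$, we get $\mathbb E_QL(M;U)\le A:=7\exp(12)$. If $L\le L_2$, we may use instead $\mathbb E_QL(M;U)\le(\int\mathbb E_QM^2)^{1/2}\le1/2$.

The triangle inequality and part (a) give $Z'\le L(M;U)+\sum_{\mathcal S}|a_t|\sigma_L\sqrt{2K_t}$. By the chain rule for entropy,

$$\begin{aligned}\log\mathbb E\exp(\theta Z')&=\theta\,\mathbb E_QZ'-\mathrm{KL}(Q\|P)\\&\le A\theta+\sum_{\mathcal S}\mathbb E_Q\big(\theta|a_t|\sigma_L\sqrt{2K_t}-K_t\big)\le A\theta+\sum_{\mathcal S}\theta^2a_t^2\sigma_L^2/2.\end{aligned}$$

Together with (6) and Markov's inequality, this proves (b).

**Step 3: part (c) and sharpness.** The weights in $\tilde B_{s,e}^b$ have sum zero and sum of squares one. So (c) follows from (b) and Lemma 2 with $c=1-1/x$.

For the density $q=1+\epsilon\psi$, (N3) gives $L(G-U;U)\ge\epsilon\sigma_w^2$, while $\mathrm{KL}(G\|U)\sim\epsilon^2\sigma_w^2/2$ as $\epsilon\downarrow0$. For $a_t=n^{-1/2}$, (N3) gives $Z\ge n^{-1/2}\sum\psi(X_t)$, which converges in law to $\mathcal N(0,\sigma_w^2)$. Letting $\sigma_w\uparrow\sigma_L$ shows that (a) and (b) are sharp. $\square$

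### B.2 Lemmas on windows

A window $[s,e]$ is *homogeneous* if $[s,e)$ contains no change-point, and *isolating* if it contains exactly one. The sets $[s,e)$ of different detection windows are disjoint. Hence $\hat N\le N$ whenever no homogeneous window is significant.

**Lemma 3.** *For every $\eta>0$ there is $\epsilon>0$ such that, w.h.p., the following hold for all homogeneous windows and all their splits.*

*(i) $L(\tilde B_{s,e}^b;\hat F_{s,e})\le(1+\eta)z_T$. If $N=0$, the same holds with $\hat F_{1,T}$ in place of $\hat F_{s,e}$.*

*(ii) $L(\tilde B_{s,e}^b;\mu)\le(1+2\eta)z_T$ for every distribution $\mu$ with $\|\mu-\hat F_{s,e}\|_\infty\le\epsilon$.*

*Proof.* (i) Fix $\gamma>1$, and call $m=b-s+1$ and $m'=e-b$ the arms. Group the homogeneous triples by $b$, $\lfloor\log_\gamma m\rfloor$ and $\lfloor\log_\gamma m'\rfloor$. There are at most $T(1+\log_\gamma T)^2$ groups. In each, $(m,m')$ ranges over a rectangle with smallest corner $(m_0,m_0')$.

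Fix a group, with underlying law $F$, and put

$$D_{m,m'}=\sqrt{\frac{m_0m_0'}{m_0+m_0'}}\,\big(\hat F_{s,b}-\hat F_{b+1,e}\big).$$

Given all observations on one side of $b$, the variable $\exp\{\theta L(D_{m,m'};F)/2\}$ is a reverse submartingale in the other arm. Two applications of Doob's $L^2$ inequality, followed by Theorem 1(b), give

$$\mathbb E\exp\{\theta\max L(D_{m,m'};F)\}\le16\exp(A\theta+\theta^2\sigma_L^2/2).$$

Let $W$ be the largest window in the group. As measures, $\hat F_{s,e}\le\gamma\hat F_W$. Also $\tilde B_{s,e}^b$ is $D_{m,m'}$ times a factor of at most $\sqrt\gamma$. So (N2) gives $L(\tilde B_{s,e}^b;\hat F_{s,e})\le\gamma^2L(D_{m,m'};\hat F_W)$. By Lemma 2 with $c=1/\gamma$, the maximum over the group exceeds $\gamma^3(A+\gamma z_T)$ with probability at most $16\gamma(\gamma-1)^{-1}T^{-\gamma^2}$.

Sum over the groups and take $\gamma^4<1+\eta$. For the pooled statement, use $W=[1,T]$.

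(ii) Put $n=m+m'$, and let $y_i$ be the value of $\tilde B_{s,e}^b$ where $\hat F_{s,e}=i/n$. For $p=(i'-i)/n\in(0,\epsilon]$,

$$|y_{i'}-y_i|\le|Y-mp|/\sqrt m+|Y'-m'p|/\sqrt{m'},$$

where $Y$ and $Y'$ count the ranks in $(i,i']$ belonging to each arm. For small $\epsilon$, (F3) shows that each term exceeds $\eta z_T/3$ with probability at most $2T^{-6}$. There are at most $T^5$ choices of $(s,b,e,i,i')$, and $|y_{i+1}-y_i|\le1$ always. So w.h.p. $|y_{i'}-y_i|\le\eta z_T$ whenever $|i'-i|\le\epsilon n+1$.

For $u\in(0,1)$ we have

$$\hat F_{s,e}(\mu^{-1}(u))\in[u-\epsilon,\,u+\epsilon+1/n],\qquad\hat F_{s,e}(\hat F_{s,e}^{-1}(u))\in[u,\,u+1/n].$$

Thus $\tilde B_{s,e}^b\circ\mu^{-1}$ and $\tilde B_{s,e}^b\circ\hat F_{s,e}^{-1}$ differ by at most $\eta z_T$. Apply (N1) and (i). $\square$

**Lemma 4.** *Let $F,G$ be continuous, $\Delta=F-G$ and $\kappa=L(\Delta;F)$. Then $\Delta$ has the same law under $F$ as under $G$, and $\kappa\ge\|\Delta\|_\infty^2/2$. If $\mu$ is a mixture of distributions $\bar F$ and $\bar G$, then*

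$$|L(\Delta;\mu)-\kappa|\le2\max(\|\bar F-F\|_\infty,\|\bar G-G\|_\infty).$$

*Proof.* The function $\Delta$ is continuous, has bounded variation and vanishes at $\pm\infty$. So $\int\phi(\Delta)\,d\Delta=0$ for every continuous $\phi$, which proves the first claim. Call the common law $\nu$.

If $\Delta(x_0)=a>0$, then $\Delta(x)\ge F(x)-G(x_0)$ for $x\le x_0$. Hence $\kappa\ge\int|\Delta|\,dF\ge a^2/2$. For negative values, exchange $F$ and $G$.

For the last claim, extend $R=G\circ F^{-1}$ from $(0,1)$ to all non-integers by $R(u+1)=R(u)+1$. Then $f(u)=u-R(u)$ is periodic, so $f(V+c)\sim\nu$ for $V\sim U$ and every $c$.

Let $\epsilon$ exceed both distances in the statement, and put $X=\bar F^{-1}(V)$. Then $|F(X)-V|<\epsilon$, so $R(V-\epsilon)\le G(X)\le R(V+\epsilon)$ almost surely. Therefore

$$f(V+\epsilon)-2\epsilon\le\Delta(X)\le f(V-\epsilon)+2\epsilon.$$

The law of $\Delta$ under $\bar F$ thus lies stochastically between the shifts of $\nu$ by $-2\epsilon$ and $2\epsilon$. By symmetry the same holds under $\bar G$, and hence under $\mu$. Its quantile function is then within $2\epsilon$ of that of $\nu$, and (N1) applies. $\square$

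Let $N\ge1$. For $k\le\delta_j$, let $\omega_{j,k}^-=\|\hat F_{r_j-k+1,r_j}-F_j\|_\infty$. For $k\le\delta_{j+1}$, let $\omega_{j,k}^+=\|\hat F_{r_j+1,r_j+k}-F_{j+1}\|_\infty$. Put $\xi=2\sqrt{\log(N\log T)}$, and note that $\xi\le7z_T$. Applying (4) on dyadic ranges of $k$ shows that

$$\sqrt k\,\omega_{j,k}^\pm\le\xi\quad\text{for all }j,k, \tag{7}$$

except with probability at most $6N(1+\log_2T)(N\log T)^{-2}\to0$.

For a window $[s,e]$ isolating $r=r_j$, put

$$x=r-s+1,\quad y=e-r,\quad n=x+y,\quad h=xy/n,\quad\mathcal E=\kappa_j\sqrt h.$$

For a split $b<r$, put $m=b-s+1$ and $d=r-b$, and define $\rho\in(0,1)$ by

$$\rho^2=\frac{my}{x(y+d)},\qquad\text{so that}\qquad1-\rho^2=\frac{dn}{x(y+d)}\ge\frac{\rho^2d}{h}. \tag{8}$$

Splits $b>r$ are treated throughout by reversing time.

**Lemma 5.** *Fix $\eta,M>0$. There is $\rho_0\in(0,1/2]$ such that, w.h.p., every isolating window has the following properties.*

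*(i) $|v_r-\mathcal E|\le4\xi$.*

*(ii) For $b<r$, we have $v_b\le\rho v_r+\sqrt{1-\rho^2}\,R_b$, where $R_b=L(\tilde B_{s,r}^b;\hat F_{s,e})$ satisfies*

$$R_b\le\sqrt{\log T},\qquad R_b\le2\rho^{-1}\sqrt d\,\max_{k\ge d}\omega_{j,k}^-\le2\xi/\rho.$$

*(iii) If $v_r\le Mz_T$ and $\rho\le\rho_0$, then $v_b\le(1+\eta)z_T$.*

*(iv) If $\log N=o(\log T)$ and $\mathcal E\le(M-1)z_T$, then $\max_bv_b\le\max(\mathcal E,z_T)+\eta z_T$.*

*Proof.* Work on (7) and the events of Lemma 3, and put $\Delta=F_j-F_{j+1}$.

(i) Since $h\le\min(x,y)$, (7) gives $\|\tilde B_{s,e}^r-\sqrt h\,\Delta\|_\infty\le2\xi$. Lemma 4 gives $\sqrt h\,|L(\Delta;\hat F_{s,e})-\kappa_j|\le2\xi$.

(ii) Following Dümbgen [12], we subtract a multiple of the contrast at $r$. Comparing the coefficients of the empirical distributions on $[s,b]$, $(b,r]$ and $(r,e]$ gives

$$\tilde B_{s,e}^b=\rho\,\tilde B_{s,e}^r+\sqrt{1-\rho^2}\,\tilde B_{s,r}^b,$$

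and hence the first inequality. Lemma 3(i) for $L_\infty$ gives $\|\tilde B_{s,r}^b\|_\infty\le\sqrt{\log T}$. Finally,

$$\tilde B_{s,r}^b=\sqrt{dx/m}\,(\hat F_{s,r}-\hat F_{b+1,r}),\qquad m/x\ge\rho^2,$$

so $R_b\le\rho^{-1}\sqrt d\,(\omega_{j,x}^-+\omega_{j,d}^-)$.

(iii) If $m\le z_T^2$, then $v_b\le\sqrt m\le z_T$. Otherwise put $p=y/n$. We have $\rho^2\ge mp/x=mp^2/h$, so $p/\sqrt h\le\rho/z_T$. By (i), $\mathcal E\le(M+28)z_T$. Using $\|\Delta\|_\infty^2\le2\kappa_j$,

$$\|\hat F_{s,e}-\hat F_{s,r}\|_\infty\le p\|\Delta\|_\infty+\frac{2p\xi}{\sqrt h}\le\sqrt{2p\kappa_j}+14\rho\le\sqrt{2(M+28)\rho}+14\rho.$$

For small $\rho_0$, Lemma 3(ii) with $\eta/3$ therefore gives $R_b\le(1+2\eta/3)z_T$. Require also $\rho_0M\le\eta/3$, and apply (ii).

(iv) Now $\xi=o(z_T)$, so $v_r\le Mz_T$. Splits with $\rho\le\rho_0$ are covered by (iii). For the others, (i) and (ii) give $v_b\le\mathcal E+4\xi+2\xi/\rho_0$. $\square$

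The last lemma is the isolation argument of [1], in the deterministic form that we need.

**Lemma 6.** *Suppose that no homogeneous window is significant. Let $\tau_0,\dots,\tau_N\in[1,T]$ be integers with $\tau_{j-1}+\lambda\le r_j<\tau_j-\lambda$. Suppose that every window that isolates $r_j$ and contains $[\tau_{j-1}+\lambda,\tau_j-\lambda]$ is significant. Then $\hat N=N$, and $\hat r_j$ comes from a window isolating $r_j$.*

*Proof.* We show by induction that the current interval $[s,e)$ contains exactly the undetected change-points $r_i,\dots,r_k$, with $s\le\tau_{i-1}$ and $e\ge\tau_k$. This holds initially.

If $i\le k$, some right-expanding window ends in $(\tau_i-\lambda,\tau_i]$, and some left-expanding window starts in $[\tau_{k-1},\tau_{k-1}+\lambda)$. Both are significant, so a detection occurs. If its window is $[s,c]$, then $r_i<c\le\tau_i$. If its window is $[c,e]$, then $\tau_{k-1}\le c\le r_k$. In either case the window is isolating and the induction hypothesis is preserved.

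When no change-point remains, all windows are homogeneous and the algorithm stops. $\square$

### B.3 Proof of Theorem 2

**Step 1: upper bounds.** Part (a) follows from Lemma 3(i). Every pooled statistic is at most $\|\tilde B_{s,e}^b\|_\infty$, so the first claim of (c) follows from the same lemma for $L_\infty$.

For the lower bounds, put $m=\lambda\lceil\log^2T\rceil$. We use disjoint blocks $I=(c-m,c]$ with $c\equiv1\pmod\lambda$. Suppose that the $\psi(X_t)$ are i.i.d., bounded and centred, with variance $\sigma^2$, and let $0<C'<\sqrt2\,\sigma$. By (F4), the event

$$m^{-1/2}\sum_{t\in I}\psi(X_t)>C'\sqrt{\log T} \tag{9}$$

has probability $T^{-C'^2/(2\sigma^2)+o(1)}$. So if the number of blocks is of order $T/m$, at least one satisfies (9) w.h.p.

**Step 2: part (b).** Take $F_1=U$. Choose $w\in\mathcal W_L$ and $C'$ with $C<C'<\sqrt2\,\sigma_w$, and let $g,\psi$ be as in (N3). Use the blocks inside $[T/2,T]$.

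Put $\epsilon=T^{-1/3}$. By (F1), w.h.p. $\|\hat F_{1,k}-U\|_\infty\le\epsilon$ for all $k\ge T/3$. Both $\mu=\hat F_{1,c}$ and $\mu=\hat F_{1,T}$ then satisfy $|\mu^{-1}(u)-u|\le\epsilon$. In the window $[1,c]$, at the split $b=c-m$, (N1) and (N3) give

$$v_b\ge\sqrt{\frac{mb}c}\int_0^1\{\hat F_I(u-\epsilon)-u-2\epsilon\}g(u)\,du\ge\sqrt{\frac{mb}c}\Big(\frac1m\sum_{t\in I}\psi(X_t)-3\epsilon\|w\|_\infty\Big).$$

For a block satisfying (9), this exceeds $\zeta_T$ when $T$ is large. The algorithm cannot return $\hat N=0$ without examining that window.

**Step 3: part (c).** Take $\psi=\mathbf 1\{\cdot\le1\}-1/2$, which has variance $1/4$ under $F_1$. Choose $C'$ with $C/(1-\alpha)<C'<1/\sqrt2$, and use the blocks inside $[\alpha T/4,\alpha T/2]$.

The contrast $\tilde B_{1,c}^{c-m}$ is constant on $[1,2)$, which holds a fraction at least $1-\alpha$ of the pooled sample. By mean dominance, (9) and (F1), w.h.p. some block gives

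$$v_{c-m}\ge(1-\alpha)\big|\tilde B_{1,c}^{c-m}(1)\big|\ge(1-\alpha-o(1))\,C'\sqrt{\log T}>\zeta_T.$$

Because the two lists alternate, the first detection uses a window of length at most $\alpha T/2$. The remaining interval isolates $r_1$, with left arm at least $\alpha T/2-1$ and right arm $y\ge T/4$.

At the observations of that right arm, the difference of the two empirical distribution functions takes the values $a-i/y$, $i=1,\dots,y$, for some $a$. Their absolute values sum to at least $(y-1)/4$. The pooled statistic at $r_1$ is therefore of order $\sqrt T$, and a second detection follows. $\square$

### B.4 Proof of Theorem 3

Choose $\eta>0$ with $(1+\eta)z_T<\zeta_T$. Work on the events of Lemmas 3 and 5, with $M=5$.

**Step 1: the number of change-points.** Put $\tau_0=1$, $\tau_N=T$, and $\tau_j=r_j+\lceil\delta_{j+1}/2\rceil$ otherwise. Since $\kappa_j\le1$, (B1) forces $\min_j\delta_j\to\infty$, so these points are admissible in Lemma 6.

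Each window in that lemma has both arms at least $\min(\delta_j,\delta_{j+1})/2-\lambda$. Hence $\mathcal E\ge\underline m_T/2-\sqrt\lambda$. By Lemma 5(i) and (B1),

$$v_r\ge(1+\varepsilon/2)\zeta_T-\sqrt\lambda-8\sqrt{\log\log T}>\zeta_T$$

for large $T$. Lemma 6 gives $\hat N=N$.

**Step 2: a lower bound for $\rho$.** Consider the detection window of $r=r_j$, and suppose $b=\hat r_j<r$. Then $v_b\ge v_r$ and $v_b>\zeta_T$.

If $v_r\ge2\sqrt{\log T}$, Lemma 5(ii) gives $v_b\le\rho v_b+v_b/2$, so $\rho\ge1/2$. Otherwise $v_r\le5z_T$, and Lemma 5(iii) gives $\rho>\rho_0$. In both cases $\rho\ge\rho_0$.

**Step 3: the locations.** Lemma 5(ii) gives $(1-\rho)v_b\le\sqrt{1-\rho^2}\,R_b$, and hence $\sqrt{1-\rho^2}\,v_b\le2R_b$. Lemma 5(i) gives $\mathcal E\le v_r+28z_T\le29v_b$. By (8),

$$\kappa_j\sqrt d=\mathcal E\sqrt{d/h}\le\frac{58R_b}{\rho}\le\frac{116\sqrt d}{\rho_0^2}\max_{k\ge d}\omega_{j,k}^-.$$

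So $\max_{k\ge d}\omega_{j,k}^-\ge c\kappa_j$, where $c=\rho_0^2/116$. The case $\hat r_j>r_j$ is symmetric.

By (4), the probability that the events above hold and that $\kappa_j^2|\hat r_j-r_j|>q$ for some $j$ is at most $6N\exp(-c^2q)$. Take $K=c^{-2}$. $\square$

### B.5 Proof of Theorem 4

**Step 1: part (a).** If $w\in\mathcal W_L$, then $(\sigma_\star/\sigma_L)w\in\mathcal W_\star$. This proves the domination. Two norms with this property are proportional, and both equal $1$ at the constant function $1$, so they coincide. The upper bounds follow from $L_\star\le L_\infty$, Theorem 1(a) and the symmetry in Lemma 4.

**Step 2: part (b).** W.h.p. no homogeneous window is significant, so $\hat N\le1$. If $\liminf\mathcal E/\zeta_T>1$, Lemma 5(i) makes $[1,T]$ significant, and $\hat N=1$.

Suppose instead that $\limsup\mathcal E/\zeta_T<1$. The quantity $xy/(x+y)$ increases in both arms, so $[1,T]$ has the largest $\mathcal E$ among isolating windows. Lemma 5(iv), with $M=1+\zeta_T/z_T$ and small $\eta$, shows that none of them is significant.

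**Step 3: part (c).** For $N=0$, use Theorem 2(a). Otherwise work on the events of Lemmas 3 and 5 for both norms, and suppose that $\hat N=N$. Each of the $N$ detection windows for $L$ contains a change-point. They can therefore be written as $[s_j,e_j]$, isolating $r_j$, with $e_{j-1}\le s_j$.

These windows are significant. For small $\eta$, Lemma 5(iv) forces their values $\mathcal E_j$ to satisfy $\mathcal E_j\ge\zeta_T-\eta z_T$. By part (a), the corresponding values for $L_\star$ satisfy

$$\mathcal E_j^\star\ge(\sigma_\star/\sigma_L)\,\mathcal E_j\ge(1+\eta')\,C_\star\sqrt{\log T}$$

for a fixed $\eta'>0$, provided $\eta$ is small enough.

Both arms of $[s_j,e_j]$ are at least $\mathcal E_j^2\to\infty$. Trimming $\lambda$ points from each end thus changes $\mathcal E_j^\star$ by a factor $1-o(1)$. Since $\xi=o(\sqrt{\log T})$, Lemma 5(i) shows that every window isolating $r_j$ and containing $[s_j+\lambda,e_j-\lambda]$ is significant for $L_\star$. Lemma 6, with $\tau_0=s_1$ and $\tau_j=e_j$, gives $\hat N_\star=N$. $\square$

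### B.6 Proof of Proposition 1

For $a\in(0,1]$, let $w_a=\mathbf 1_{(0,a]}/(a\sqrt{3-2a})$. Then $\int H_{w_a}^2=1/3$ and $w_1=1$, so these weights define a mean-dominant norm with $\sigma^2=1/12$.

For a vector of length $n$, the integral against $w_a$ is, between consecutive multiples of $1/n$, a non-negative affine function of $a$ divided by a positive concave one. It is also non-decreasing on $(0,1/n]$. Its maximum is therefore attained at some $a=k/n$, and the norm is $L_\circ$. Taking $a=1$ and $a\downarrow0$ gives $L_\circ\ge\max(L_1,L_\infty/\sqrt3)$.

Put $\phi(u)=1+\sqrt3\,u$ and $t=1-a$. Then $\int\phi^2=2+\sqrt3$, and

$$\int_0^1H_{w_a}\phi=\frac{2+\sqrt3}{2\sqrt3}\cdot\frac{1+t-t^2/(2+\sqrt3)}{\sqrt{1+2t}}\ge\frac{2+\sqrt3}{2\sqrt3}.$$

The inequality holds because $1+t-\sqrt{1+2t}=t^2/(1+t+\sqrt{1+2t})\ge t^2/(2+\sqrt3)$.

Every $w\in\mathcal W_\star$ equals $\int w_a\,d\beta(a)$ almost everywhere, for a finite measure $\beta$ on $(0,1]$. By Cauchy–Schwarz, $\int H_w\phi\le\sqrt{(2+\sqrt3)/3}$. Hence $\beta$ has mass at most $2/\sqrt{2+\sqrt3}$, and $L_\star\le2L_\circ/\sqrt{2+\sqrt3}$. $\square$
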